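# Resample-Move on Arbitrary Graphs: Information Percolation and a Computational Threshold for Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for resampling algorithms usually assume that the Markov kernels mix. We give a guarantee that depends only on the statistical model. The unknowns are finite-valued and independent under the prior. The observations are conditionally independent, take boundedly many values, and are attached to an arbitrary graph or hypergraph. Retain each observation with probability equal to its information contraction coefficient. If the number of observations meeting a resulting cluster has an exponential tail, then generalized resample-move samples the posterior and estimates the marginal likelihood in polynomial time, with error averaged over data from the model. For pairwise models, this covers all coefficients below $1/(\Delta-1)$ on graphs of maximum degree $\Delta$, and below the bond percolation threshold on $\mathbb Z^d$. Above either value, a polynomial-time sampler for all such models would solve learning parity with noise. We also obtain polynomial-time sampling for zero-field Ising models with independent uniform coupling signs on any graph, provided that the squared couplings at each site sum to at most $1/3$.

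**Key words and phrases.** Average-case complexity; Information percolation; Normalizing constant; Resample-move; Sequential Monte Carlo; Spin glass.

## 1 Introduction

Many Monte Carlo algorithms combine a sequence of distributions, importance resampling, and Markov moves. Tan (2015) organized these algorithms in one framework and proposed generalized resample-move, an extension of Gilks & Berzuini (2001) that retains whole subchains. Dau & Chopin (2022) studied it further as waste-free sequential Monte Carlo. Its analyses, like those of related algorithms, assume fast mixing either globally or within given regions (Mathews & Schmidler 2024; Le Fay et al. 2026). They do not say which distributions can actually be sampled.

Two kinds of answers are available. As an example, place an unknown sign $x_i$ at each vertex of a graph of maximum degree $\Delta$. Let each edge $ik$ report $x_ix_k$, correctly with probability $(1+\theta)/2$. The posterior is an Ising model with couplings of both signs.

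The first kind of answer allows any graph and any data. The threshold is then $(\Delta-1)\theta=1$. Polynomial-time algorithms exist below it (Weitz 2006; Zhang et al. 2011), and approximation is NP-hard above it (Sly & Sun 2014; Galanis, Štefankovič & Vigoda 2016).

The second kind takes the graph to be random or complete. Building on the edge-by-edge method of Efthymiou (2022), recent algorithms reach the non-reconstruction regime on sparse random graphs (Galanis & Zhang 2026; Galanis, Štefankovič & Zhang 2026). For Ising interactions, that regime is $(\Delta-1)\theta^2<1$. The Sherrington–Kirkpatrick model can likewise be sampled throughout its high-temperature phase (Lee et al. 2026; Du et al. 2026; Hou et al. 2026).

A statistical problem usually lies between these cases: the noise is random, but the graph is given. It may have both short cycles and exponential growth. In this setting, the information percolation bounds of Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020) show that posterior correlations decay on average when $(\Delta-1)\theta^2<1$. These bounds limit what can be inferred, and do not supply a sampler.

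In this article, we show that subcritical information percolation, in the sense of exponential cluster tails, implies polynomial-time sampling by generalized resample-move (Theorem 1). The error is averaged over data from the model. No symmetry, girth, or mixing condition is needed, and likelihoods may vanish. We then show that, for pairwise models on bounded-degree graphs and on lattices, the percolation threshold is the computational threshold if learning parity with noise is hard (Theorem 2). Finally, we treat spin glasses with independent signs, which do not come from a Bayesian model, under a condition on the squared couplings (Theorem 3). To our knowledge, no earlier sampler works on arbitrary graphs under conditions of this quadratic type. All proofs are in the Appendix.

## 2 Resample-move and information percolation

### 2.1 A general framework

Let $P_0,\ldots,P_m$ be distributions on a finite set $\mathcal X$, with unnormalized densities $q_j=q_{j-1}w_j$, where $w_j\ge0$. Assume that $q_0$ is normalized, and write $Z=\sum_xq_m(x)$. Let $\Psi_j$ be a Markov kernel that is reversible for $P_j$. We use Tan's algorithm with one resampled draw at each stage. Neal's (2005) linked importance sampling has a similar form.

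**Generalized resample-move:**

(1) Draw $x^{(0)}$ from $P_0$.

(2) For $j=1,\ldots,m$,

- (2a) Generate a chain $z^1,\ldots,z^\ell$ using $\Psi_{j-1}$, started from $x^{(j-1)}$.
- (2b) Compute $\bar w_j=\ell^{-1}\sum_kw_j(z^k)$, and report failure if $\bar w_j=0$.
- (2c) Set $x^{(j)}=z^k$ with probability proportional to $w_j(z^k)$.

(3) Return $x^{(m)}$ and $\hat Z=\prod_j\bar w_j$.

Let $\hat P$ be the law of the output, with failure counted as a separate outcome. Write $E_{j-1}$ for expectation under $P_{j-1}$, and define

$$
R_j=\frac{\bar w_j}{E_{j-1}(w_j)},\qquad \delta=\frac12\sum_{j=1}^mE_{\rm stat}|R_j-1|, \tag{1}
$$

where $E_{\rm stat}$ means that the $j$th chain is started from $P_{j-1}$.

**Proposition 1.** We have $\|\hat P-P_m\|_{\rm TV}\le\delta$. For $0<\epsilon\le1$, the probability of failure or of $|\hat Z/Z-1|>\epsilon$ is at most $5\delta/\epsilon$.

Thus it suffices that a stationary chain averages one function, the next weight, correctly. The chain need not explore its whole state space.

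### 2.2 Information percolation

Let $X=(X_1,\ldots,X_n)$ have a positive product prior $p(x)=\prod_ip_i(x_i)$ on a finite product set $\mathcal X$. Put $N=\log|\mathcal X|$; all logarithms are natural. Given $X$, the observations $Y_1,\ldots,Y_m$ are independent, and each takes at most $s$ values. The likelihood $L_a(y_a\mid x)$ depends on $x$ only through the coordinates in a set $V_a$, which is arbitrary.

Take $q_0=p$ and $w_j(x)=L_j(Y_j\mid x)$. Then $P_j$ is the posterior given the first $j$ observations, as in Chopin (2002), and $Z$ is the marginal likelihood. Write $E_Y$ for expectation over data generated from the model.

**Definition 1.** The contraction coefficient $\eta_a$ is the smallest number such that

$$
I(T;Y_a)\le\eta_a\,I(T;X_{V_a}) \tag{2}
$$

for every joint law of finite-valued $(T,X_{V_a})$, when $Y_a$ is generated from $X_{V_a}$ by $L_a$. Here $I$ denotes mutual information.

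For the noisy sign in the Introduction, $\eta_a=\theta^2$. In general, $\eta_a$ is at most the largest total variation distance between two of the laws $L_a(\cdot\mid x)$. See Polyanskiy & Wu (2017) for both facts.

Declare each observation $a$ open independently with probability $\eta_a$. For a stage $j$ and an integer $r\ge1$, explore the open cluster of $V_j$ as follows.

**Exploration:** Start from $(U,D)=(V_j,\emptyset)$ and repeat the following steps.

- If $D$ contains every $a<j$ for which $V_a$ meets $U$, stop and call $(U,D)$ *complete*.
- Otherwise, if $|D|=r$, stop and call $(U,D)$ *truncated*.
- Otherwise, take the smallest $a<j$ outside $D$ for which $V_a$ meets $U$. Add $a$ to $D$. If $a$ is open, also add $V_a$ to $U$.

Let $\tau_j(r)$ be the probability of truncation. It is the probability that more than $r$ of the first $j-1$ observations meet the cluster.

Let $\mathcal D_j$ be the collection of sets $D$ that occur in the binary decision tree of the exploration. The two children of a node have the same $D$, so $|\mathcal D_j|\le2^r$. This collection can be computed without knowing the coefficients $\eta_a$.

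### 2.3 Markov kernels and the main result

We consider two choices of $\Psi_{j-1}$. The first is the single-site **Metropolis kernel**: choose a coordinate uniformly, propose a value from its prior, and accept or reject by the Metropolis–Hastings rule.

When likelihoods vanish, single-site moves may be blocked. The second choice is a form of simulated tempering (Marinari & Parisi 1992) that temporarily deletes observations. For $D\in\mathcal D_j$, put

$$
q^D(x)=p(x)\prod_{a<j,\ a\notin D}L_a(Y_a\mid x).
$$

Call a coordinate *free* for $D$ if it belongs to no $V_a$ with $a<j$ and $a\notin D$.

**Deletion kernel:** Given $x$, set $D=\emptyset$. Perform the following step once, and then repeat it until $D=\emptyset$. Return the current $x$.

- With probability $1/2$, draw $D'$ uniformly from $\mathcal D_j$, and replace $D$ by $D'$ with probability $\min\{1,q^{D'}(x)/q^D(x)\}$.
- Otherwise, redraw all coordinates that are free for $D$ from their priors.

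Each step is reversible for the weights $q^D(x)$ on pairs $(D,x)$. The deletion kernel is this chain observed at its visits to $D=\emptyset$, so it is reversible for $P_{j-1}$.

**Theorem 1.** Consider any model in Section 2.2 and any integers $r,\ell\ge1$. Use the deletion kernel and put $\Gamma=2(8s)^r$. Alternatively, if all likelihoods are at least $\lambda>0$, use the Metropolis kernel and put $\Gamma=n^2\lambda^{-2r}$. In either case,

$$
E_Y(\delta)\le s\sum_{j=1}^m\left\{N\tau_j(r)+(r+1)(N+2)\left(\frac{\Gamma}{\ell}\right)^{1/4}\right\}^{1/4}. \tag{3}
$$

For running times, we count a likelihood evaluation, a draw from a prior, and an arithmetic operation as one operation each.

**Corollary 1.** Suppose that $\tau_j(r)\le Ce^{-cr}$ for all $j$ and $r$, where $C,c>0$. For every $0<\epsilon<1$, the algorithm can be run within a time limit polynomial in $(n,m,N,1/\epsilon)$ so that

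$$
E_Y\|\hat P-P_m\|_{\rm TV}\le\epsilon .
$$

Moreover, $|\hat Z/Z-1|\le\epsilon$ with probability at least $1-\epsilon$ over the data and the algorithm. The polynomial depends only on $(C,c,s)$, and also on $\lambda$ if the Metropolis kernel is used.

The idea of the proof is related to Tan's notion of locally fast mixing. If a stationary subchain averages $w_j$ incorrectly, then there is a label $S$ that the chain rarely changes and that is informative about $X_{V_j}$. One can think of $S$ as naming the region in which the chain is trapped.

We would like to bound this information by (2), one observation at a time. However, the regions depend on the data, so (2) does not apply. We therefore replace $S$ by the list of labels that the same $X$ would receive under *every possible value* of the observations examined so far. This list does not depend on their actual values, and (2) applies with no loss. Lengthening the list only makes it more sensitive to moves of the chain, by a constant factor per observation. With exponential tails, it suffices to examine logarithmically many observations, so the total factor is polynomial.

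### 2.4 Comparisons

**Remark 1.** When $S$ is a fixed set of coordinates of $X$, the information recursion in our proof is that of Polyanskiy & Wu (2020). The new step is its extension to data-dependent labels defined by a Markov chain. Correlation decay by itself suggests exact computation in balls of radius $O(\log n)$. On $\mathbb Z^d$, transfer matrices do this in time $\exp\{O(\log^{d-1}n)\}$, which is polynomial for $d=2$ but not for $d\ge3$. On an expander, such a ball can be the whole graph.

**Remark 2.** Adding constraints one at a time and summing the errors is the strategy of Efthymiou (2022) and its successors. Huang et al. (2025) showed that annealing can succeed under functional inequalities weaker than a spectral gap. Theorem 1 shares both ideas. It does not contain all the results for random graphs. For example, the non-reconstruction regime for colorings with many colors is larger than the regime certified by contraction coefficients.

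**Remark 3.** Suppose that $|V_a|\le k$ and that each coordinate occurs in at most $\Delta$ observations. Comparison with a branching process gives the hypothesis of Corollary 1 whenever

$$
(\Delta-1)(k-1)\max_a\eta_a<1 .
$$

For example, fix any $k$-uniform hypergraph, draw a uniform truth assignment, and place on each hyperedge a uniformly chosen clause that the assignment satisfies. The posterior is uniform on the satisfying assignments, and $\eta_a\le1/(2^k-1)$. For fixed $k$, sampling is therefore polynomial when $(\Delta-1)(k-1)<2^k-1$. For worst-case clauses, approximate counting is already hard at degrees of order $2^{k/2}$ (Bezáková et al. 2019).

## 3 Pairwise models

### 3.1 The computational threshold

A *pairwise model* on a graph has one coordinate per vertex, one observation per edge, and at most one observation per vertex. Consider either of two classes of graphs:

- all graphs of maximum degree at most $\Delta\ge3$, with $\eta_c=1/(\Delta-1)$;
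- all finite subgraphs of $\mathbb Z^d$ for a fixed $d\ge2$, with $\eta_c$ the critical probability of bond percolation.

Fix $s\ge5$. Let $\mathcal M(\eta)$ consist of the pairwise models on graphs in the class for which coordinates and observations take at most $s$ values and all edge coefficients are at most $\eta$. The coefficients of vertex observations are unrestricted.

Our lower bound uses *learning parity with noise* (LPN). Fix a rational $\nu\in(0,1/2)$. The input is a uniform matrix $A\in\mathbb F_2^{k^2\times k}$ and a vector $b=A\xi+e$, where $\xi$ is uniform and $e$ has independent Bernoulli$(\nu)$ entries. The task is to find $\xi$. It is a standard cryptographic assumption that this cannot be done with constant success probability in polynomial time; see Blum et al. (2003) for background.

**Theorem 2.** The following statements hold for either class of graphs.

(a) If $\eta<\eta_c$, then the conclusions of Corollary 1 hold, with the deletion kernel, uniformly over $\mathcal M(\eta)$.

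(b) Let $\eta>\eta_c$. Suppose that some randomized polynomial-time algorithm, given any model in $\mathcal M(\eta)$ and its data, samples the posterior with average total variation error at most $1/2$. Then, for every fixed $\nu$, LPN can be solved in polynomial time with probability at least $1/2-o(1)$.

For the example in the Introduction, part (a) replaces the worst-case condition $(\Delta-1)\theta<1$ by $(\Delta-1)\theta^2<1$, on every graph. Part (b) applies to all algorithms. It concerns the class $\mathcal M(\eta)$ as a whole, and a particular likelihood may remain tractable above $\eta_c$.

### 3.2 Spin glasses

Now consider

$$
P(x)\propto\exp\Big(\sum_{i<k}\varepsilon_{ik}c_{ik}x_ix_k\Big),\qquad x\in\{-1,1\}^n,
$$

where $c_{ik}=c_{ki}\ge0$ are fixed, $c_{ii}=0$, and the $\varepsilon_{ik}$ are independent uniform signs. These signs are not generated from a hidden configuration, so Theorem 1 does not apply. Let $P_0$ be uniform, and obtain $P_1,\ldots,P_m=P$ by adding the $m$ nonzero couplings in any fixed order.

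**Theorem 3.** Suppose that $\sum_kc_{ik}^2\le1/3$ for every $i$. With the Metropolis kernel and $\ell\ge2n$,

$$
E_\varepsilon(\delta)\le3m\,(2n/\ell)^{1/70}.
$$

Consequently, the conclusions of Corollary 1 hold with the signs in place of the data, and with a universal polynomial in $(n,1/\epsilon)$.

The theorem covers inverse temperatures $\beta\le(3\Delta)^{-1/2}$ on every graph of maximum degree $\Delta$, even if $\Delta$ grows with $n$. For the $\pm1$ Edwards–Anderson model on boxes of $\mathbb Z^d$, it gives $\beta\le(6d)^{-1/2}$. On large boxes, the spectral condition of Eldan et al. (2022) requires $\beta=O(1/d)$, because some large region has only positive couplings.

The proof is a dynamical version of the cavity method (Talagrand 2011). The role of squared couplings in equilibrium is classical (e.g., Fröhlich & Zegarlinski 1987).

## 4 Summary

For finite Bayesian models with product priors and bounded observation alphabets, exponential tails in information percolation imply that generalized resample-move works in polynomial time on data from the model. For the two classes of pairwise models considered, no algorithm can pass the percolation threshold for all likelihoods unless LPN is easy.

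The results have several limitations. The polynomial exponents are large, so the bounds do not guide the practical choice of $\ell$. Theorems 1 and 2(a) require a correctly specified model, and the critical case $\eta=\eta_c$ is not treated. Finally, the Sherrington–Kirkpatrick model suggests that $1/3$ in Theorem 3 could be replaced by any constant below $1$ when the individual couplings are small. We have not proved this.

## Appendix: Technical details

### A.1 Stationary subchains

**Proof of Proposition 1.** Let $Q$ be the law of a stationary chain at stage $j$. Under the tilted law $R_jQ$, step (2c) returns $x$ with probability

$$
\frac{E_Q\{\ell^{-1}\sum_kw_j(z^k)1(z^k=x)\}}{E_{j-1}(w_j)}=P_j(x).
$$

The distance between $Q$ and $R_jQ$ is $E_{\rm stat}|R_j-1|/2$. Hence a stage started from $P_{j-1}$ has output within this distance of $P_j$.

Define a *corrected run* by replacing the output of each stage, through a maximal coupling, by an exact draw from $P_j$. All its chains are stationary. It can be coupled to agree with the actual run except with probability $\delta$, which proves the first claim.

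In the corrected run, Markov's inequality gives $\sum_j|R_j-1|\le\epsilon/2$ except with probability $4\delta/\epsilon$. On this event, $\hat Z/Z=\prod_jR_j$ lies in $[1-\epsilon/2,e^{\epsilon/2}]$. The second claim follows. $\square$

For a kernel $\Psi$ reversible for $P$, write

$$
\mathcal E(G)=\frac12\sum_{x,x'}P(x)\Psi(x,x')\{G(x)-G(x')\}^2 .
$$

**Lemma 1.** Let $\bar h$ be the average of a function $h$ over a stationary chain of length $\ell$. Put $M=\mathrm{Id}+\ell(\mathrm{Id}-\Psi)$ and $F=M^{-1}h$. Then $\operatorname{var}(\bar h)\le3\operatorname{cov}_P(h,F)$, and

$$
\operatorname{cov}_P(h,F)=\sup\{\operatorname{cov}_P(h,G)^2:\ E_P(G^2)+\ell\mathcal E(G)\le1\}.
$$

If $0\le h\le1$, then $0\le F\le1$ and $\mathcal E(F)\le1/(4\ell)$.

**Proof.** For an eigenvalue $z\in[-1,1]$ of $\Psi$,

$$
\frac1{\ell^2}\sum_{i,k=1}^{\ell}z^{|i-k|}\le\min\Big\{1,\frac2{\ell(1-z)}\Big\}\le\frac3{1+\ell(1-z)} .
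$$

The first inequality follows from a geometric sum if $z\ge0$. If $z<0$, an alternating sum shows that the left side is at most $1/\ell$. Spectral decomposition gives the variance bound. The variational formula is the Cauchy–Schwarz inequality for the positive operator $M$.

Finally, $F$ is a convex combination of the functions $\Psi^kh$. If $0\le h\le1$, then $0\le F\le1$ and $\operatorname{var}_P(F)+\ell\mathcal E(F)=\operatorname{cov}_P(h,F)\le1/4$. $\square$

### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** Suppose that $T$ takes at most $e^N$ values, and that $S,S'$ are finite-valued with $\Pr(S\ne S')\le\kappa$. Then, for any random variable $W$,

$$
I(T;S\mid W)\le I(T;S'\mid W)+(N+2)\sqrt\kappa .
$$

**Proof.** Let $B=1(S\ne S')$ and $\rho=E(B)$. The chain rule gives

$$
I(T;S\mid W)\le I(T;S'\mid W)+H(B)+I(T;S\mid S',B,W),
$$

where $H$ is entropy. The last term is at most $\rho N$, and $H(B)\le2\sqrt\rho$. $\square$

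**Proof of Theorem 1.** Fix $j$ and one possible value of the $j$th observation. Let $h(x)\in[0,1]$ be the likelihood of that value. In this proof, $Y$ denotes the first $j-1$ observations, and $y$ ranges over the full product of their alphabets. We write $q_y^D$ to display the dependence on the data. For every choice of $y_D$,

$$
q_y^D(x)=\Pr(X=x,\ Y_{-D}=y_{-D}), \tag{4}
$$

where $-D$ denotes the indices $a<j$ outside $D$. Let $x^D$ be $x$ with the coordinates that are free for $D$ redrawn from their priors. Put $\kappa=(\Gamma/\ell)^{1/2}$.

*Step 1: A slowly varying function.* For $y$ of positive probability, let $F_y$ be the function in Lemma 1 for $h$, $P_{j-1}$, and $\Psi_{j-1}$. We extend it to values $F_y(D,x)\in[0,1]$, defined for all $y$ and all $D\in\mathcal D_j$ whenever $q_y^D(x)>0$, with $F_y(\emptyset,\cdot)=F_y$. For $D\subset D'$ in $\mathcal D_j$, the extension will satisfy

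$$
\sum_{y,x}q_y^D(x)\,|F_y(D,x)-F_y(D',x)|\le\kappa, \tag{5}
$$

and for every $D\in\mathcal D_j$ it will satisfy

$$
\sum_{y,x}q_y^D(x)\,E|F_y(D,x)-F_y(D,x^D)|\le\kappa . \tag{6}
$$

Consider first the deletion kernel. Let $K_y$ be its elementary step on pairs $z=(D,x)$, and let $\mu_y(z)=q_y^D(x)$. On a communicating class that meets $\{D=\emptyset\}$, define $F_y(z)$ as the expected value of $F_y$ at the first visit to that set, counting time zero. On every other class, set $F_y(z)=0$. This also covers data $y$ of probability zero.

The function $(\mathrm{Id}-K_y)F_y$ vanishes outside $\{D=\emptyset\}$, and equals $(\mathrm{Id}-\Psi_{j-1})F_y$ on that set. Reversibility and Lemma 1 give

$$
\sum_{y,z,z'}\mu_y(z)K_y(z,z')\{F_y(z)-F_y(z')\}^2=2\sum_y\Pr(Y=y)\,\mathcal E(F_y)\le\frac1{2\ell}.
$$

By (4), the total mass is

$$
\sum_{y,z}\mu_y(z)\le\sum_{D\in\mathcal D_j}s^{|D|}\le(2s)^r. \tag{7}
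$$

The Cauchy–Schwarz inequality now yields

$$
\sum_{y,z,z'}\mu_y(z)K_y(z,z')\,|F_y(z)-F_y(z')|\le\{(2s)^r/(2\ell)\}^{1/2}.
$$

Likelihoods are at most one, so a proposal from $D$ to $D'\supset D$ is always accepted. This move has probability at least $2^{-r-1}$, and redrawing has probability $1/2$. Multiplying the last bound by $2^{r+1}$ proves (5) and (6).

For the Metropolis kernel, set $F_y(D,x)=F_y(x)$, so that (5) is trivial. Suppose that $x'\ne x$ differs from $x$ only at a coordinate $i$ that is free for $D$. Then

$$
q_y^D(x)p_i(x_i')=q_y^D(x')p_i(x_i)\le\lambda^{-r}\min\{q_y^\emptyset(x)p_i(x_i'),\,q_y^\emptyset(x')p_i(x_i)\}.
$$

The right side equals $n\lambda^{-r}q_y^\emptyset(x)\Psi_{j-1}(x,x')$. Redraw the free coordinates one at a time, noting that each redraw preserves $q_y^D$. By the triangle inequality, the left side of (6) is at most

$$
n\lambda^{-r}\sum_{y,x,x'}q_y^\emptyset(x)\Psi_{j-1}(x,x')\,|F_y(x)-F_y(x')|\le n\lambda^{-r}(2\ell)^{-1/2}\le\kappa .
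$$

*Step 2: Lists of labels.* Let $(X,Y)$ follow the model, and let $\omega$ be independent and uniform on $[0,1]$. For $D\in\mathcal D_j$, define

$$
W_D=(Y_{-D},\omega),\qquad S_D=\Big(1\{F_{(y_D,Y_{-D})}(D,X)>\omega\}\Big)_{y_D}.
$$

The list $S_D$ has one entry for every $y_D$. It is well defined by (4), and it is a function of $(X,W_D)$. Put

$$
f(U,D)=I(X_U;S_D\mid W_D),\qquad\zeta=(N+2)\sqrt\kappa .
$$

We will use the fact that $1(u>\omega)\ne1(v>\omega)$ with probability $|u-v|$, for $u,v\in[0,1]$.

*Step 3: The recursion.* Suppose that the exploration at $(U,D)$ examines $a$, and put $D'=D\cup\{a\}$. Let $S'$ be the sublist of $S_{D'}$ with $y_a=Y_a$. By (4), (5), and a union bound, $\Pr(S_D\ne S')\le\kappa$. Since $W_D=(W_{D'},Y_a)$, Lemma 2 and the chain rule give

$$
\begin{aligned}
f(U,D)-\zeta&\le I(X_U;S_{D'}\mid W_{D'},Y_a)\\
&\le I(X_U,Y_a;S_{D'}\mid W_{D'})\\
&=f(U,D')+I(Y_a;S_{D'}\mid X_U,W_{D'}).
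\end{aligned}
$$

Given $(X,W_{D'})$, the observation $Y_a$ has law $L_a(\cdot\mid X)$, while $S_{D'}$ is determined. We may therefore apply (2) conditionally on $(X_U,W_{D'})$. The last term is at most

$$
\eta_a\,I(X_{V_a};S_{D'}\mid X_U,W_{D'})=\eta_a\{f(U\cup V_a,D')-f(U,D')\}.
$$

Hence

$$
f(U,D)\le(1-\eta_a)f(U,D')+\eta_af(U\cup V_a,D')+\zeta . \tag{8}
$$

Suppose next that $(U,D)$ is complete. Every coordinate in $U$ is then free for $D$, so $X_U$ is independent of $(X^D,W_D)$. Let $S'$ now be the list $S_D$ evaluated at $X^D$ instead of $X$. Then $I(X_U;S'\mid W_D)=0$, and (6) gives $\Pr(S_D\ne S')\le\kappa$. By Lemma 2, $f(U,D)\le\zeta$.

At a truncated pair, use $f(U,D)\le N$. The coefficients in (8) are the transition probabilities of the exploration, which takes at most $r$ steps. Therefore

$$
f(V_j,\emptyset)\le\phi_j:=N\tau_j(r)+(r+1)\zeta .
$$

*Step 4: Averaging the weight.* The function $h$ depends only on the coordinates in $V_j$, and $h(X)S_\emptyset\in[0,1]$. Pinsker's and Jensen's inequalities give

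$$
E\operatorname{cov}\{h(X),F_Y(X)\mid Y\}=E\operatorname{cov}\{h(X),S_\emptyset\mid Y,\omega\}\le(\phi_j/2)^{1/2}.
$$

By Lemma 1,

$$
E_YE_{\rm stat}|\bar h-E_{j-1}(h)|\le\sqrt3\,(\phi_j/2)^{1/4}\le2\phi_j^{1/4}.
$$

The kernel $\Psi_{j-1}$ does not depend on the value of $Y_j$. Given the earlier data, the value that we fixed has probability $E_{j-1}(h)$, which cancels the denominator of $R_j$. Summing over at most $s$ values bounds the average of $E_{\rm stat}|R_j-1|$ by $2s\phi_j^{1/4}$. Summing over $j$ proves (3). $\square$

**Proof of Corollary 1.** In (3), choose $r=O[\log\{m(N+2)/\epsilon\}]$, and then a polynomially large $\ell$, so that $E_Y(\delta)\le\epsilon^2/10$. For the Metropolis kernel, Proposition 1 finishes the proof.

For the deletion kernel, consider the corrected run. By Kac's return-time formula, a stationary transition uses at most $\sum_z\mu_y(z)/\Pr(Y=y)$ elementary steps in expectation. By (7), the whole run uses at most $m\ell(2s)^r$ steps on average over the data. Stop with failure after $2m\ell(2s)^r/\epsilon$ steps. By Markov's inequality, this adds at most $\epsilon/2$ to each averaged bound in Proposition 1. Constructing the collections $\mathcal D_j$ and performing each step take polynomial time. $\square$

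### A.3 Proof of Theorem 2

For part (a), it suffices that the number of vertices in a cluster has an exponential tail. Indeed, degrees are bounded, and vertex observations do not enlarge clusters. For maximum degree $\Delta$, the tail follows by comparison with a subcritical branching process. For $\mathbb Z^d$, it is the exponential decay of subcritical cluster sizes (Grimmett 1999, Theorem 6.75).

For part (b), decrease $\eta$ if necessary so that it is rational and lies in $(\eta_c,1)$. We first construct the graph.

**Lemma 3.** In randomized time polynomial in $k$, one can construct, with probability $1-o(1)$, a graph in the given class with the following structure. Its vertices are partitioned into blocks, arranged in an array with $k^2$ rows and $k+1$ columns. Every edge lies within a block or joins two adjacent blocks. Each block in the last column has a marked vertex.

Under bond percolation with parameter $\eta$, an efficient rule selects a *main cluster* of the open subgraph of each block. For a constant $c>0$, with probability $1-o(1)$:

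(i) the main clusters of any two adjacent blocks are joined by an open path within those two blocks;

(ii) at least $ck^2$ marked vertices belong to their main clusters.

**Proof.** *Lattices.* Use adjacent cubes of side $L=4k$, and mark central vertices. For supercritical percolation, the following holds except with probability exponentially small in $L$: a cube of side $L$ has exactly one open cluster of diameter at least $L/4$, and this cluster crosses the cube in every direction (Antal & Pisztora 1996; Grimmett 1999, Section 7.4). Select a cluster of largest diameter.

Apply this fact to all blocks, and to each cube formed by the facing halves of two adjacent blocks. Such a cube has an open crossing from one half to the other. The initial and final pieces of the crossing each stay in one block and have diameter at least $L/4$. This gives (i).

The marked vertices are joined to the boundaries of their cubes independently, each with probability bounded away from zero. This gives (ii).

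*Bounded degree.* Let $L=2k^4$, and let $K$ be a large constant. Take a $\Delta$-regular graph $H$ on $L$ vertices, with girth greater than $2K$ and second eigenvalue at most $2\sqrt{\Delta-1}+0.1$. A random regular graph has both properties with probability bounded away from zero (Bollobás 1980; Friedman 2008), and both can be checked efficiently. The edge expansion of $H$ is then at least a constant $\iota>0$ that does not depend on $K$.

Each block is a copy of $H$ in which every edge is independently subdivided once with probability $\gamma>0$. Call an edge of $H$ open if all its pieces are open. This is percolation on $H$ with parameter $\tilde\eta=(1-\gamma)\eta+\gamma\eta^2$. Choose $\gamma$ so that $\tilde\eta>1/(\Delta-1)$.

We recall the argument of Alon et al. (2004) for a giant cluster. Write the percolation as the union of two independent rounds, with parameters $\eta'>1/(\Delta-1)$ and $\eta''>0$. Let $\alpha>0$ be the survival probability of a branching process with Binomial$(\Delta-1,\eta')$ offspring.

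In the first round, each vertex belongs to a cluster of size at least $K$ with probability at least $\alpha$. One edge changes the number of such vertices by at most $2K$. By the bounded differences inequality, there are at least $\alpha L/2$ of them, except with exponentially small probability.

Suppose that every final cluster has fewer than $\alpha L/6$ vertices. Then the large first-round clusters can be split into two groups that remain disconnected, each with at least $\alpha L/6$ vertices. There are at most $2^{L/K}$ splits. For each split, Menger's theorem gives at least $\iota\alpha L/6$ edge-disjoint connecting paths in $H$. At least half of them have length at most $6\Delta/(\iota\alpha)$. The probability in question is thus at most

$$
2^{L/K}\big\{1-(\eta'')^{6\Delta/(\iota\alpha)}\big\}^{\iota\alpha L/12},
$$

which is exponentially small for large $K$. Select the cluster containing the most vertices of $H$. Marking an independent uniform vertex of $H$ in each last block gives (ii).

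It remains to join the blocks. Tag each subdivision vertex independently with one of the four directions of the array. For every two adjacent blocks, take an independent uniform bijection between their copies of the edge set of $H$. Join the subdivision vertices of two matched edges if both exist and their tags point toward each other. These vertices have degree at most $3\le\Delta$.

Condition on the percolations on the copies of $H$, and suppose that both main clusters have linear size. By Chebyshev's inequality for the hypergeometric distribution, a linear number of matched pairs consist of open edges of both main clusters, except with probability $O(1/L)$. Each such pair independently produces an open connection with probability at least $(\gamma\eta^2/4)^2\eta$. A union bound over the $O(k^3)$ pairs of blocks proves (i). $\square$

**Proof of Theorem 2(b).** Given an LPN instance $(A,b)$, generate the graph in Lemma 3 independently. Give each vertex $u$ a uniform coordinate $x_u=(x_u^1,x_u^2)\in\mathbb F_2^2$. An edge $uv$ reports the following quantity with probability $\eta$, and an erasure otherwise:

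| Position of the edge | Reported quantity |
|---|---|
| Within a block | $x_u+x_v$ |
| Between blocks $(t,i)$ and $(t+1,i)$ | $x_u^1+x_v^1$ |
| From $u$ in block $(t,i)$ to $v$ in block $(t,i+1)$ | $x_u^2+A_{ti}x_u^1+x_v^2$ |

Every vertex in the first column reports $x_u^2$ exactly. The marked vertex $u_t$ of row $t$ reports $x_{u_t}^2$ plus Bernoulli$(\nu)$ noise. This model belongs to $\mathcal M(\eta)$, and its unerased edges form a percolation with parameter $\eta$.

*Generating the data.* Draw independent uniform $z_u\in\mathbb F_2^2$. With $\xi_{k+1}=0$, define, for the analysis only,

$$
X_u=z_u+\Big(\xi_i,\ \sum_{i'<i}A_{ti'}\xi_{i'}\Big)\qquad\text{for $u$ in block $(t,i)$}.
$$

Then $X$ is uniform and independent of $(A,\xi,e)$. Every quantity in the table, and every report in the first column, has the same value at $X$ as at $z$. The report at $u_t$ is $X_{u_t}^2+e_t=z_{u_t}^2+b_t$. After drawing the erasures, we can therefore compute data $Y$ with exactly the model distribution, without knowing $\xi$.

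*Recovering the secret.* First let $X'$ be an exact posterior draw given the model and $Y$. It satisfies all the noiseless reports. Thus $X'+z$ is constant on each main cluster, with value $g_{t,i}$, say. On event (i) of Lemma 3, following the connecting paths gives

$$
g^1_{t+1,i}=g^1_{t,i},\qquad g^2_{t,i+1}=g^2_{t,i}+A_{ti}g^1_{t,i},\qquad g^2_{t,1}=0 .
$$

Set $\xi_i'=g^1_{1,i}$ for $i\le k$. Then $g^2_{t,k+1}=(A\xi')_t$.

Let $T$ be the set of rows whose marked vertex belongs to its main cluster. It is determined by the graph and the erasures, and is independent of $(A,\xi,e)$. For $t\in T$, the report at $u_t$ differs from the second bit of $X'_{u_t}$ by $(b+A\xi')_t$.

Given the model, $(X',Y)$ has the same law as $(X,Y)$. The differences at the marked vertices are therefore independent Bernoulli$(\nu)$ variables, independent of $T$. Fix $\nu'\in(\nu,1/2)$. With probability $1-o(1)$, we have $|T|\ge ck^2$, and $(b+A\xi')_T$ has at most $\nu'|T|$ ones.

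On the other hand, given $(T,\xi,e)$, the vector $(b+A\xi'')_T$ is uniform for each $\xi''\ne\xi$. When $|T|\ge ck^2$, the probability that any of these vectors has at most $\nu'|T|$ ones is at most

$$
2^k\exp\{-2(1/2-\nu')^2ck^2\}=o(1).
$$

Hence $\xi'=\xi$ with probability $1-o(1)$. Replacing the exact draw by the assumed sampler reduces this probability by at most $1/2$. $\square$

### A.4 Proof of Theorem 3

For an Ising distribution $P$, define

$$
\mathcal H_P(F)=\sum_{\{x,x'\}}\min\{P(x),P(x')\}\{F(x)-F(x')\}^2,
$$

where the sum is over unordered pairs that differ at one site. For the Metropolis kernel, $\mathcal E=\mathcal H_P/(2n)$. Define the Hilbert seminorm

$$
[h]_{P,t}=\sup\{\operatorname{cov}_P(h,F):\ E_P(F^2)+t\mathcal H_P(F)\le1\}.
$$

In this proof, $x_A=\prod_{i\in A}x_i$. Let $a(t)$ be the supremum of $(E_\varepsilon[x_A]_{P,t}^2)^{1/2}$ over all $n$, all magnitudes satisfying the hypothesis, and all sets $A$. The function $a$ is nonincreasing and at most one. We show that

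$$
a(8t)\le0.97\,a(t)+(8t)^{-1/2}. \tag{9}
$$

*Step 1: Removing a site.* The empty set has seminorm zero, so take $u\in A$. Let $P'$ be the model with $u$ and its couplings removed. Write a configuration as $(v,\sigma)$, where $\sigma$ is the spin at $u$, and put

$$
g(v)=\sum_i\varepsilon_{ui}c_{ui}v_i,\qquad z=E_{P'}(\cosh g)\ge1 .
$$

Then $P(v,\sigma)=P'(v)e^{\sigma g(v)}/(2z)$. For a function $F$, let $\bar F(v)=\sum_\sigma P(\sigma\mid v)F(v,\sigma)$. We claim that

$$
E_{P'}(\bar F^2)\le zE_P(F^2),\qquad\mathcal H_{P'}(\bar F)\le8z\,\mathcal H_P(F). \tag{10}
$$

The first bound follows from Jensen's inequality and $\cosh g\ge1$. For the second, suppose that $v,v'$ differ at site $i$. Then

$$
\begin{aligned}
\{\bar F(v)-\bar F(v')\}^2\le{}&2\sum_\sigma P(\sigma\mid v)\{F(v,\sigma)-F(v',\sigma)\}^2\\
&+2\{P(1\mid v)-P(1\mid v')\}^2\{F(v',1)-F(v',-1)\}^2 .
\end{aligned} \tag{11}
$$

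We have $|g(v)-g(v')|=2c_{ui}\le2/\sqrt3<\log4$ and $P(\sigma\mid v)\le e^{\sigma g(v)}/2$. Hence

$$
\min\{P'(v),P'(v')\}\,P(\sigma\mid v)\le4z\min\{P(v,\sigma),P(v',\sigma)\}.
$$

Also, $\sinh(2c)\le2.5c$ for $0\le c\le1/\sqrt3$, so

$$
\{P(1\mid v)-P(1\mid v')\}^2=\left\{\frac{\sinh(2c_{ui})}{2\cosh g(v)\cosh g(v')}\right\}^2\le4c_{ui}^2e^{-|g(v')|}.
$$

After multiplication by $P'(v')$, the right side equals $8zc_{ui}^2\min_\sigma P(v',\sigma)$.

Multiply (11) by $\min\{P'(v),P'(v')\}$ and sum, with any fixed orientation of each pair. Terms of $\mathcal H_P(F)$ that flip a site other than $u$ receive a coefficient of at most $8z$. Terms that flip $u$ receive at most $16z\sum_ic_{ui}^2\le8z$. This proves (10).

*Step 2: Comparing seminorms.* Suppose that $E_P(F^2)+8t\mathcal H_P(F)\le1$. Conditioning on $v$ gives

$$
\operatorname{cov}_P(x_A,F)=E_P\operatorname{cov}(x_A,F\mid v)+z^{-1}E_{P'}(\varphi\bar F),
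$$

where $\varphi=v_{A\setminus\{u\}}\sinh g-E_P(x_A)\cosh g$ has mean zero under $P'$.

The first term is at most $\{E_P\operatorname{var}(F\mid v)\}^{1/2}\le\mathcal H_P(F)^{1/2}\le(8t)^{-1/2}$. By (10), the second is at most $z^{-1/2}[\varphi]_{P',t}$. Since $z\ge1$ and $|E_P(x_A)|\le1$,

$$
[x_A]_{P,8t}\le(8t)^{-1/2}+[v_{A\setminus\{u\}}\sinh g]_{P',t}+[\cosh g]_{P',t}. \tag{12}
$$

*Step 3: Averaging the signs.* Expand $e^g=\sum_B\varepsilon_Bd_Bv_B$, where $\varepsilon_B=\prod_{i\in B}\varepsilon_{ui}$ and

$$
d_B=\prod_i\cosh c_{ui}\prod_{i\in B}\tanh c_{ui},\qquad d_B^2\le e^{1/3}\prod_{i\in B}c_{ui}^2 .
$$

Sets of odd size give $\sinh g$, and sets of even size give $\cosh g$. The variables $\varepsilon_B$ are orthonormal and independent of $P'$. Constants have seminorm zero, and $\sum_{|B|=k}\prod_{i\in B}c_{ui}^2\le3^{-k}/k!$. Therefore

$$
\begin{aligned}
E_\varepsilon[v_{A\setminus\{u\}}\sinh g]_{P',t}^2&\le e^{1/3}\sinh(1/3)\,a(t)^2\le0.69^2a(t)^2,\\
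E_\varepsilon[\cosh g]_{P',t}^2&\le e^{1/3}\{\cosh(1/3)-1\}\,a(t)^2\le0.28^2a(t)^2 .
\end{aligned}
$$

Minkowski's inequality applied to (12) proves (9).

*Step 4: Conclusion.* Iterating (9) from $a(1)\le1$ gives $a(8^k)\le2(0.97)^k$. Hence $a(t)\le3t^{-1/70}$ for $t\ge1$.

When the coupling $ik$ is added, the weight is proportional to $1+\varepsilon_{ik}\tanh(c_{ik})x_ix_k$, and $\tanh(c_{ik})/\{1-\tanh(c_{ik})\}\le1.1$. By Lemma 1 with $t=\ell/(2n)$, this stage contributes at most $(1.1/2)\sqrt3\,a(t)\le a(t)$ to $E_\varepsilon(\delta)$. Summing over the $m$ stages proves the bound, and Proposition 1 gives the remaining claims. $\square$
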